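\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Br}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shuffled Federated Learning with Pure Differential Privacy:\\ Optimal Accuracy from Noisy Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex empirical risk minimization over $n$ clients who reach an untrusted server only through a shuffler. Girgis et al.~\cite{girgis} showed that such a system can match a trusted curator under $(\eps,\delta)$-differential privacy. We prove that it can do so with $\delta=0$, even when any constant fraction of the clients collude with the server. For Euclidean Lipschitz losses in $d$ dimensions, our protocol has excess risk $\tO(d/(n\eps))$, whereas standard noisy gradient methods give $(d/(n\eps))^{2/3}$ or worse. For gradients bounded in any $\ell_p$ norm, it is optimal up to logarithmic factors for all $n$, $d$ and $\eps\le1$. For $p<2$ the rate appears to be new even with a trusted curator. In the Euclidean case, with $b$ uploaded bits per client, we determine the optimal excess population risk to be $\widetilde\Theta(\min\{1,\,1/\sqrt n+d/(n\eps)+\sqrt{d/(nb)}\})$. The main tool is a deterministic reduction showing that a whole convex optimization costs each client only polylogarithmically more privacy than one mean estimation, even when privacy losses add up linearly.
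\end{abstract}

\section{Introduction}\label{sec:intro}

We consider federated learning with $n$ clients. The data of client $i$ determine a convex loss $f_i$ on a compact convex set $\calC\subset\bbR^d$, and the server's task is
\begin{equation}\label{eq:erm}
\min_{\theta\in\calC}\Big(F(\theta):=\frac1n\sum_{i=1}^n f_i(\theta)\Big).
\end{equation}
The server is not trusted. In the shuffled model~\cite{efm,csu}, the clients' messages are anonymized before it receives them, and everything it sees must be differentially private (DP). Three things are wanted from such a system: {\sf (i)} the privacy guarantee that a trusted curator would give, {\sf (ii)} the curator's accuracy, and {\sf (iii)} little communication.

Girgis et al.~\cite{girgis} obtained the curator's excess risk $\tO(\sqrt d/(n\eps))$ for Euclidean Lipschitz losses, using compressed gradients. Their guarantee is $(\eps,\delta)$-DP. The parameter $\delta$ enters twice, through amplification by shuffling and through strong composition. A curator can also offer \emph{pure} DP, meaning $\delta=0$, which bounds the privacy loss of every outcome. The optimal excess risk is then $\Theta(d/(n\eps))$~\cite{bst}. We ask whether the shuffled model can match this.

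Pure DP protocols for a single sum are known~\cite{ggk,cy,gkm}, so the difficulty lies in optimization. The optimal central algorithms keep their intermediate computations secret: they run the exponential mechanism, or perturb an accurately computed minimizer. A federated server sees every intermediate aggregate, and without $\delta$ the privacy losses of these aggregates add up linearly. Gradient descent with $T$ steps and budget $\eps/T$ per step has an error bound of order $1/\sqrt T+d\sqrt T/(n\eps)$, which is at best $(d/(n\eps))^{1/2}$. Smoothing and acceleration replace the first term by $1/T$ and give $(d/(n\eps))^{2/3}$. We know of no better bound for methods that access the data only through noisy sums.

We close this gap. Our contributions are the following.
\begin{itemize}
\item We give a shuffled protocol with pure DP whose excess risk matches the central lower bound up to logarithmic factors, for every $\ell_p$ bound on the gradients and every sample size (Theorems~\ref{thm:main} and~\ref{thm:lower}). Privacy is information-theoretic. It holds against a malicious server that controls, say, $99\%$ of the clients.
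\item For Euclidean losses we determine the trade-off between pure privacy, uploaded bits and population risk, up to logarithmic factors (Theorem~\ref{thm:tradeoff}).
\item We reduce convex optimization to mean estimation with worst-case errors, under linear accounting (Theorem~\ref{thm:reduction}). The reduction does not depend on the trust model.
\end{itemize}

The idea of the reduction is as follows. Under pure DP, releasing the average of vectors $z_i$ with Euclidean error $\tau$ costs client $i$ about $d\|z_i\|/(n\tau)$. To reach error about $1/T$ at the optimal price, the ratios $\|z_i\|/\tau$ must sum to $\tO(T)$ over the whole run. We run $T$ steps of a primal--dual method in which each new iterate is pulled towards \emph{all} earlier ones, with weight $1/h^2$ at lag $h$. This memory damps movement on every time scale at once.

Cut time into $T/h$ blocks of length $h$. A client's dual variable then changes by about $\sqrt{h/T}$ between typical neighboring blocks. The server's iterates are equally stable, so the server can tolerate error $1/\sqrt{Th}$ in each such change. Releasing all the changes at scale $h$ therefore costs
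\[
(T/h)\cdot\sqrt{h/T}\cdot\sqrt{Th}=T,
\]
and there are only $\log_2T$ scales. An adaptive weight makes the movement bound hold for every client on every transcript, as pure DP requires.

\subsection{Related Work}

\subsubsection{Communication and Privacy in Mean Estimation}
Optimal trade-offs for mean estimation are known under local DP~\cite{girgis,cko} and under approximate DP with a shuffler~\cite{csok}. Pure DP summation with a shuffler was studied in~\cite{ggk,cy,gkm}. Our scalar protocol takes from Ghazi, Kumar and Manurangsi~\cite{gkm} the use of cancelling padding messages together with negative binomial noise. We need a further property, namely a privacy loss proportional to the size of a client's input, and we prove it directly.

\subsubsection{Private Convex Optimization}
The shuffled optimization protocols of~\cite{girgis,cjmp,lr} all have $\delta>0$. Optimal pure DP rates in Euclidean geometry are known with a trusted curator~\cite{bst,ald,lowy}. Ghazi et al.~\cite{sparse} gave nearly dimension-free central rates for sparse gradients.

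A shuffler can emulate a curator through secure computation when most clients are honest~\cite{bhns}. It can also do so in one round, up to statistical error, when the server does not collude with clients~\cite{begi}. These results do not cover a colluding majority. Moreover, neither robust one-round shuffling~\cite{cu} nor adaptive Gaussian aggregation~\cite{apis} can implement the exponential mechanism in general.

Our algorithm uses several known ideas. The extrapolation step is due to Chambolle and Pock~\cite{cp}. Cancelling the coupling between two players against negative terms in their regret is standard~\cite{sals}. The multiplicative weight update follows Ene, Nguyen and Vladu~\cite{env}. Dyadic releases come from tree aggregation~\cite{dnpr}, which was applied to gradient differences in~\cite{afkt}. Charging each client for its own contribution is individual privacy accounting~\cite{fz}. The new ingredient is the inverse-square memory, which controls both the clients' sensitivity and the server's noise tolerance on all scales.

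\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the model and collects tools. Section~\ref{sec:results} states the algorithm and the results. Section~\ref{sec:mean} treats mean estimation, Section~\ref{sec:opt} proves the main theorem, and Section~\ref{sec:disc} discusses what remains open. The lower bounds and the extension to population risk are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $\eps\in(0,1]$ and $\gamma\in[1/n,1]$. A tilde over $\calO$, $\Omega$ or $\Theta$ hides factors polylogarithmic in $n$ and $d$.

\subsection{Pure Differential Privacy in the Shuffled Model}

A protocol proceeds in rounds. In each round the server sends a message to the clients, each client hands a multiset of messages to the shuffler, and the shuffler outputs the union in uniformly random order. We use an interactive form of robust shuffle privacy~\cite{bcjm}.

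\begin{defn}[Robust pure DP]
A protocol is \emph{$\gamma$-robustly $\eps$-DP} if the following holds. Let $\calH$ be any set of at least $\gamma n$ clients who follow the protocol, and let a computationally unbounded adversary control the server and all other clients. Then replacing the loss of one client in $\calH$ changes the probability of any event in the adversary's view by a factor of at most $e^{\eps}$.
\end{defn}

As in~\cite{girgis}, we count uploaded bits only, and a client passes its multiset to the shuffler as a histogram. It lists each distinct message once, with its multiplicity. A silent client uploads nothing.

\subsection{Convexity}

Let $q\in(1,2]$, $\kappa=1/(q-1)$ and $\calY=\{y\in\bbR^d:\|y\|_q\le1\}$. The function $\psi(y)=\kappa\|y\|_q^2/2$ is differentiable and $1$-strongly convex with respect to $\|\cdot\|_q$~\cite{bcl}. Its Bregman divergence is $\Br(u,y)=\psi(u)-\psi(y)-\ip{\nabla\psi(y)}{u-y}$. Since $\ip{\nabla\psi(y)}{y}=2\psi(y)$ and $\nabla\psi(y)$ has dual norm $\kappa\|y\|_q$,
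\begin{equation}\label{eq:breg}
\tfrac12\|u-y\|_2^2\le\tfrac12\|u-y\|_q^2\le\Br(u,y)\le2\kappa\qquad(u,y\in\calY).
\end{equation}
For convex $f:\calC\to\bbR$, put $f^*(y)=\max_{\theta\in\calC}\{\ip y\theta-f(\theta)\}$. If $f$ is $1$-Lipschitz in the dual of the $\ell_q$ norm, it has a convex $1$-Lipschitz extension to $\bbR^d$. It therefore has a subgradient in $\calY$ at every point of $\calC$, so
\begin{equation}\label{eq:dual}
f(\theta)=\max_{y\in\calY}\{\ip y\theta-f^*(y)\}\qquad(\theta\in\calC).
\end{equation}

\subsection{Dyadic Blocks and Energy}

Let $T=2^J$ with $J\ge1$. A \emph{block} is a set $I=\{(j-1)h+1,\dots,jh\}\subset[T]$ with $j$ an integer and $h\in\{1,2,4,\dots,T/2\}$. Thus $\sum_I|I|=TJ$. The parent $P(I)$ is the dyadic interval of length $2|I|$ that contains $I$. We use three further notations:
\begin{itemize}
\item $I^-$ is the interval of length $2|I|$ that immediately precedes $P(I)$. It is either a block or a set of nonpositive integers.
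\item For any interval $S$, $S^+$ is the interval of length $|S|$ that immediately follows $S$.
\item If $|I|\ge2$, then $I^{\rm L}$ and $I^{\rm R}$ are the two halves of $I$.
\end{itemize}

Let $v=(v_t)$ be a sequence in a normed space, indexed by a set of integers. We write $v_S$ for its average over $S$ and define its \emph{energy}, a discrete $H^{1/2}$ seminorm, by
\[
\calE(v)=\frac12\sum_{0<t-s\le2T}\frac{\|v_t-v_s\|^2}{(t-s)^2}.
\]

\begin{lemma}\label{lem:energy}
To each block $I$ attach index sets $S_I,S'_I$ of sizes $|I|$ and $2|I|$, both within one window of $4|I|$ consecutive integers. Suppose the sets $S_I$ are pairwise disjoint among blocks of the same length. Then $\sum_I\|v_{S_I}-v_{S'_I}\|^2\le43\,\calE(v)$.
\end{lemma}
\begin{proof}
By convexity, the term for a block of length $h$ is at most $\frac1{2h^2}\sum_{t\in S_I,s\in S'_I}\|v_t-v_s\|^2$. An ordered pair $(t,s)$ with $t\ne s$ occurs at most once for each $h$, and only if $|t-s|<4h\le2T$. Summing the geometric series over such $h$, its total weight is at most $\frac{32}{3(t-s)^2}$. The sum over ordered pairs is therefore at most $\frac{128}3\calE(v)$.
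\end{proof}

\section{Main Results}\label{sec:results}

Section~\ref{sec:res-opt} gives the optimization protocol and its guarantees. Section~\ref{sec:res-mean} states the reduction to mean estimation and the mean estimator on which the protocol rests.

\subsection{Optimization}\label{sec:res-opt}

We work in the geometry of~\cite{girgis}. The set $\calC$ has Euclidean diameter at most $D$. Each $f_i$ is convex and $L$-Lipschitz in the dual of the $\ell_p$ norm, $p\in[1,\infty]$, so it has subgradients of $\ell_p$ norm at most $L$. No smoothness is assumed. The optimal rate is given by
\[
\alpha_p(N)=\max_{j\in[d]}\ j^{\frac12-\frac1p}\min\Big\{1,\frac jN\Big\}.
\]
For example, $\alpha_2(N)=\min\{1,d/N\}$. For $N\ge1$, $\alpha_1(N)$ is of order $\min\{1/\sqrt N,\sqrt d/N\}$.

Table~\ref{tab:notation} lists the parameters. Each $f_i$ is $L'$-Lipschitz in the dual of the $\ell_q$ norm. We state Algorithm~\ref{alg:main} after rescaling so that $L'=D=1$.

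\begin{table}[ht]
\centering
\begin{tabular}{|c l|}
\hline
Symbol & Meaning\\ \hline\hline
$N$ & Effective sample size $n\eps\sqrt\gamma$\\
$q$ & Working exponent $\min\{2,\max\{p,\,1+1/(1+\ln d)\}\}$\\
$\kappa$ & $1/(q-1)$, which is at most $1+\ln d$\\
$L'$ & $L\max\{1,d^{1/2-1/p}\}$\\
$k$ & Effective dimension: $d$ if $p\ge2$, and $\min\{d,\lceil N\rceil\}$ if $p<2$\\
$T=2^J$ & Number of rounds\\
$\Lambda$ & $\sum_{h=1}^{2T}1/h$, which is $\calO(J)$\\
$A$ & $2\kappa\Lambda$\\ \hline
\end{tabular}
\caption{Parameters of the protocol.}\label{tab:notation}
\end{table}

Each client keeps a dual variable $y_{i,t}\in\calY$, which plays the role of its gradient. Only differences of block averages of these variables are aggregated, by the protocol \textsf{MEAN} of Theorem~\ref{thm:mean}. Longer blocks are measured more accurately. When the estimate for a block disagrees with the estimates for its halves, the server spreads the correction evenly over the next block.

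\begin{algorithm}[ht]
\caption{Primal--dual learning with inverse-square memory}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} losses $f_1,\dots,f_n$, starting point $\theta_0\in\calC$, number of rounds $T$, scale $R>0$.
\State \textbf{Initialize:} $\theta_t=\theta_0$ and $y_{i,t}=0$ for $t\le0$; $w_{i,1}=R$; $\widehat y_S=0$ for intervals $S$ of nonpositive integers.
\For{$t\in[T]$}
\For{clients $i\in[n]$}
\State $y_{i,t}\gets\arg\max_{y\in\calY}\big\{\ip{y}{2\theta_{t-1}-\theta_{t-2}}-f_i^*(y)-w_{i,t}\sum_{h=1}^{2T}h^{-2}\,\Br(y,y_{i,t-h})\big\}$
\State $\Delta_{i,t}\gets\sum_{h=1}^{2T}h^{-2}\,\Br(y_{i,t},y_{i,t-h})$ and $w_{i,t+1}\gets w_{i,t}\big(1+\Delta_{i,t}/(2A)\big)$
\State $z_{i,I}\gets y_{i,I}-y_{i,I^-}$ for each block $I$ that ends at $t$
\EndFor
\For{blocks $I$ that end at $t$, in parallel}
\State $\widehat z_I\gets\textsf{MEAN}(z_{1,I},\dots,z_{n,I})$ with tolerance $\tau_I=1/\sqrt{T|I|}$
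\State $\widehat y_I\gets\widehat y_{I^-}+\widehat z_I$
\EndFor
\State $g_t\gets\widehat y_{\{t\}}+\sum_{I:\,|I|\ge2,\ t\in I^+}\big(\widehat y_I-\frac12\widehat y_{I^{\rm L}}-\frac12\widehat y_{I^{\rm R}}\big)$
\State The server broadcasts $\theta_t\gets\arg\min_{\theta\in\calC}\big\{\ip{g_t}{\theta}+\frac2R\sum_{h=1}^{2T}h^{-2}\|\theta-\theta_{t-h}\|_2^2\big\}$.
\State A client that receives anything other than a point of $\calC$ uses $\theta_0$ in its place.
\EndFor
\State \textbf{Output:} $\overline\theta=\frac1T\sum_{t=1}^T\theta_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0\ge1$ such that, whenever $T=2^J\ge2$ satisfies
\begin{equation}\label{eq:budget}
c_0\sqrt\kappa\;k^{\frac32-\frac1q}\;T\,J^{3/2}\le N,
\end{equation}
Algorithm~\ref{alg:main} with $R=\kappa^{-1/2}$ has the following properties.
\begin{enumerate}
\item \textbf{Privacy:} It is $\gamma$-robustly $\eps$-DP.
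\item \textbf{Communication:} It uses $T$ rounds, and each client uploads $\tO(dT)$ bits in total, in expectation. If $p\ge2$, this expectation is also $\tO(dT^2/(\gamma n))$.
\item \textbf{Convergence:} $\bbE F(\overline\theta)-\min_\calC F=\tO(L'D/T)$. If $p\ge2$, it is $\calO(L'DJ/T)$.
\end{enumerate}
Take the largest $T$ allowed by~\eqref{eq:budget}, and output $\theta_0$ if there is none. Then the expected excess risk is
\begin{equation}\label{eq:rate}
\tO\big(LD\,\alpha_p(n\eps\sqrt\gamma)\big).
\end{equation}
For $p=2$ it is $\calO\big(LD\,d\log^{5/2}(2n)/(n\eps\sqrt\gamma)\big)$.
\end{theorem}

For constant $\gamma$, a trusted curator can improve on~\eqref{eq:rate} only by logarithmic factors. This follows by rescaling a lower bound of~\cite{bst}.

\begin{theorem}\label{thm:lower}
Let $\calC$ be a Euclidean ball of diameter $D$. For every $p\in[1,\infty]$, every centrally $\eps$-DP algorithm has worst-case expected excess risk $\Omega(LD\,\alpha_p(n\eps))$.
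\end{theorem}

The next theorem adds a communication budget. Here the losses are drawn i.i.d.\ from an unknown distribution, and the goal is to minimize their expectation.

\begin{theorem}\label{thm:tradeoff}
Let $p=2$, let $\gamma$ be a constant and let $b>0$. Consider $\gamma$-robustly $\eps$-DP protocols with $n^{\calO(1)}$ rounds in which each client uploads at most $b$ bits in expectation. Their minimax expected excess population risk is
\[
\widetilde\Theta\left(LD\min\left\{1,\ \frac1{\sqrt n}+\frac d{n\eps}+\sqrt{\frac d{nb}}\right\}\right).
\]
The upper bound holds for every $\calC$, and the lower bound holds for a Euclidean ball.
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:opt}. Theorems~\ref{thm:lower} and~\ref{thm:tradeoff} are proved in the appendices.

\begin{remark}[Comparison with~\cite{girgis}]
Let $p=2$ and let $\gamma$ be constant. Theorem~\ref{thm:main} reaches the central pure DP rate with $\calO(n\eps/d)$ rounds and $\tO(n\eps^2/d)$ expected bits per client. With one record per client, the parameters used in~\cite{girgis} to reach the central approximate DP rate require at least $n$ rounds and order $nd$ bits per client.
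\end{remark}

\begin{remark}[A new central rate]
For $p=1$, the exponential mechanism over $\calC$, or over an $\ell_\infty$ net of $\calC$, gives $\tO(LD\min\{d/(n\eps),(n\eps)^{-1/3}\})$. Theorem~\ref{thm:main} gives the optimal $\tO(LD\min\{\sqrt d/(n\eps),(n\eps)^{-1/2}\})$. We are not aware of an earlier pure DP algorithm with this rate for general convex losses, in any trust model.
\end{remark}

\begin{remark}[Several records per client]
If $m$ clients hold $r$ records each, as in~\cite{girgis}, each client can act as $r$ virtual clients. The privacy and convergence guarantees of Theorem~\ref{thm:main} then hold at the record level with $n=mr$.
\end{remark}

\subsection{From Optimization to Private Mean Estimation}\label{sec:res-mean}

The reduction is deterministic and makes no assumption on the estimation errors.

\begin{theorem}\label{thm:reduction}
Let $L'=D=1$ and $R>0$.
\begin{enumerate}
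\item For any sequence of points $\theta_t\in\calC$ sent to client $i$,
\[
\sum_I\|z_{i,I}\|_q^2\le172\,\kappa\Lambda\log_2\Big(2+\frac T{\kappa R}\Big).
\]
\item Run Algorithm~\ref{alg:main} with arbitrary vectors $\widehat z_I$, and let $\xi_I=\widehat z_I-\frac1n\sum_iz_{i,I}$. For every $\theta\in\calC$,
\[
F(\overline\theta)-F(\theta)\le\frac1T\Big(\frac{2\Lambda}R\|\theta-\theta_0\|_2^2+(A+1)R+65R\sum_I|I|^2\|\xi_I\|_2^2\Big).
\]
\end{enumerate}
\end{theorem}

For example, take $q=2$ and $R=1$. Errors $\|\xi_I\|_2\le\tau_I$ give excess risk $\calO(J/T)$. By Cauchy--Schwarz, every client satisfies $\sum_I\|z_{i,I}\|_2/\tau_I=\calO(TJ^{3/2})$. Up to logarithmic factors, this is the cost of estimating one mean of unit vectors to within $1/T$.

To use this bound we need an estimator that charges each client according to the norm of its input.

\begin{theorem}\label{thm:mean}
Let $q\in(1,2]$, $k\in[d]$ and $\tau\in[1/n,1]$. There is a one-round shuffled protocol \textsf{\upshape MEAN} for inputs with $\|z_i\|_q\le2$ that has the following properties.
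\begin{enumerate}
\item Let $|\calH|\ge\gamma n$ and $i\in\calH$. Replacing $z_i$ by $z_i'$ changes the log-probability of each possible union of the messages of $\calH$ by at most
\[
\frac{24\,k^{\frac32-\frac1q}}{n\sqrt\gamma\,\tau}\big(\|z_i\|_q+\|z_i'\|_q\big).
\]
\item The error $\xi=\widehat z-\frac1n\sum_iz_i$ satisfies
\[
\bbE\|\xi\|_2^2=\calO\Big(\tau^2\log^2(2d)+\mathbf 1\{k<d\}\,k^{1-\frac2q}\cdot\frac1n\sum_i\|z_i\|_q^2\Big).
\]
If $q=2$ and $k=d$, then $\bbE\|\xi\|_2^2=\calO(\tau^2)$.
\item Each client uploads $\tO(d)$ bits in expectation. If $q=2$ and $k=d$, this expectation is also $\tO(d/(\gamma n\tau^2))$.
\end{enumerate}
\end{theorem}

\section{Mean Estimation with Pure Privacy}\label{sec:mean}

We first give a protocol for scalars and then apply it coordinatewise.

\subsection{A Scalar Protocol}

Fix an integer $s\ge1$ and let $\rho=s/(s+1)$. Let $\mathrm{NB}(r)$ be the negative binomial law with generating function $x\mapsto((1-\rho)/(1-\rho x))^r$. It has mean $rs$ and variance $rs(s+1)$, and the parameter $r$ adds under independent sums.

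Client $i$ has an input $a_i\in[-1,1]$. It independently draws
\[
X_i^\pm\sim\mathrm{Poisson}\Big(\frac{s^2(1\pm a_i)}{2n}\Big),\qquad G_i,G_i'\sim\mathrm{NB}\Big(\frac2{\gamma n}\Big).
\]
It sends $(s+1)X_i^++(s-1)X_i^-+G_i$ copies of the message $1$ and $s(X_i^++X_i^-)+G_i'$ copies of the message $0$. The server outputs $\widehat a=(Z_1-Z_0)/s^2$, where $Z_1$ and $Z_0$ are the total counts of the two messages.

\begin{lemma}\label{lem:scalar}
Let $\nu=\widehat a-\frac1n\sum_ia_i$.
\begin{enumerate}
\item If $|\calH|\ge\gamma n$, the log-probability of each value of the two counts produced by $\calH$ is $(12s/n)$-Lipschitz in each $a_i$.
\item $\bbE\nu=0$, $\bbE\nu^2\le9/(\gamma s^2)$ and $\bbE\exp(\pm\sqrt\gamma\,s\nu/4)\le2$.
\item A client sends anything with probability at most $(s^2+4\gamma^{-1}\ln(s+1))/n$. Its expected number of messages is at most $(3s^3+4s/\gamma)/n$.
\end{enumerate}
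\end{lemma}

\begin{proof}
\emph{Part 1.} The mass function of $\mathrm{NB}(2)$ is $g(j)=(j+1)(1-\rho)^2\rho^j$ for $j\ge0$, and $g(j)=0$ otherwise. We claim that for all $j\in\bbZ$,
\begin{equation}\label{eq:nb}
g(j-s)\le e\,g(j),\qquad |g(j-s-1)-g(j-s+1)|\le\frac{3e}s\,g(j).
\end{equation}
The first inequality holds because $\rho^{-s}\le e$. In the second, the left side vanishes if $j<s-1$. Otherwise it equals
\[
(1-\rho)^2\rho^{j-s+1}\,\Big|(j-s)_+(\rho^{-2}-1)-\big(j-s+2-(j-s)_+\big)\Big|.
\]
Inside the absolute value is a difference of two nonnegative numbers. The first is at most $3(j+1)/s$, because $\rho^{-2}-1\le3/s$. The second is at most $2\le2(j+1)/s$. This proves~\eqref{eq:nb}.

Let $Q$ be the joint mass function of the two counts of $\calH$. A Poisson mass function $\pi$ has derivative $\pi(j-1)-\pi(j)$ with respect to its mean. The two Poisson means of client $i$ have a fixed sum, so
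\[
\frac{\partial Q(j,l)}{\partial a_i}=\frac{s^2}{2n}\big(Q(j-s-1,l-s)-Q(j-s+1,l-s)\big).
\]
The clients in $\calH$ add $\mathrm{NB}(r)$ noise with $r\ge2$ to each count. Hence $Q$ is the convolution of $g\otimes g$ with another probability mass function, and $Q$ is positive on $\bbZ_{\ge0}^2$. Convolving~\eqref{eq:nb} gives
\[
\Big|\frac{\partial Q}{\partial a_i}\Big|\le\frac{s^2}{2n}\cdot\frac{3e^2}s\,Q\le\frac{12s}n\,Q.
\]

\emph{Part 2.} We have $Z_1-Z_0=\sum_i(X_i^+-X_i^-)+G-G'$, where $G,G'\sim\mathrm{NB}(2/\gamma)$ are independent. This has mean $\frac{s^2}n\sum_ia_i$ and variance $s^2+4s(s+1)/\gamma\le9s^2/\gamma$.

Let $x=\pm\sqrt\gamma/(4s)$. The centered Poisson part has moment generating function at most $e^{s^2x^2}\le e^{1/16}$ at $x$. Also
\[
\bbE e^{x(G-G')}=\big(1-s(s+1)(e^x+e^{-x}-2)\big)^{-2/\gamma}\le(1-\gamma/4)^{-2/\gamma}\le16/9.
\]
The product of the two bounds is below $2$.

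\emph{Part 3.} This follows from $\bbE(X_i^++X_i^-)=s^2/n$, $\bbE G_i=2s/(\gamma n)$ and $\Pr[G_i=0]=(s+1)^{-2/(\gamma n)}$.
\end{proof}

\subsection{Vector Means: Proof of Theorem~\ref{thm:mean}}

Each client maps $z_i$ to a vector $a(z_i)$ with entries in $[-1,1]$. The scalar protocol runs independently on each coordinate, with messages labeled by the coordinate. By Lemma~\ref{lem:scalar}, replacing $z_i$ by $z_i'$ changes log-probabilities by at most
\begin{equation}\label{eq:l1}
\frac{12s}n\big(\|a(z_i)\|_1+\|a(z_i')\|_1\big).
\end{equation}

\paragraph{The case $q=2$, $k=d$.}
We use Kashin's representation~\cite{lv}. There is an absolute constant $K$ and, for each $d$, a matrix $U\in\bbR^{d\times2d}$ with orthonormal rows, such that every $z$ equals $Uc$ for some $c=c(z)$ with $\|c\|_\infty\le K\|z\|_2/\sqrt d$.

Put $a(z)=\sqrt d\,c(z)/(2K)$ and $s=\lceil1/(\sqrt\gamma\tau)\rceil$. Then $\|a(z)\|_\infty\le1$ and $\|a(z)\|_1\le d\|z\|_2$, so~\eqref{eq:l1} gives part~1. The server outputs $\widehat z=2KU\widehat a/\sqrt d$. Its mean squared error is at most $72K^2/(\gamma s^2)=\calO(\tau^2)$.

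\paragraph{The other cases.}
Let $\mathrm{top}_k$ keep the $k$ entries of largest magnitude and set the others to zero. Put $a(z)=\mathrm{top}_k(z)/2$ and $s=\lceil\sqrt{k/\gamma}/\tau\rceil$. H\"older's inequality gives $\|\mathrm{top}_k(z)\|_1\le k^{1-1/q}\|z\|_q$, so~\eqref{eq:l1} gives part~1. The server outputs $\widehat z=\mathrm{top}_k(2\widehat a)$.

Let $u=\frac1n\sum_i\mathrm{top}_k(z_i)$ and $\sigma=\|2\widehat a-u\|_\infty$. The exponential moment in Lemma~\ref{lem:scalar} and a union bound give $\bbE\sigma^2=\calO(\tau^2\log^2(2d)/k)$. If $k=d$, then $\|\xi\|_2^2\le k\sigma^2$, which proves part~2.

Suppose $k<d$. Every entry discarded by a client has magnitude at most $k^{-1/q}\|z_i\|_q$, so
\[
\|z_i-\mathrm{top}_k(z_i)\|_2^2\le k^{1-2/q}\|z_i\|_q^2.
\]
If the server discards coordinate $j$, then $|2\widehat a_j|$ is at most the average magnitude of the retained entries. This implies $|u_j|\le\|u\|_1/k+2\sigma$. Therefore
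\[
\|\widehat z-u\|_2^2\le k\sigma^2+\|u\|_1\big(\|u\|_1/k+2\sigma\big)\le2k\sigma^2+2\|u\|_1^2/k.
\]
Finally, $\|u\|_1^2/k\le k^{1-2/q}\frac1n\sum_i\|z_i\|_q^2$. Together these bounds prove part~2.

\paragraph{Communication.}
A message with multiplicity $m\ge1$ costs $\calO(\log(2d)+\log(1+m))$ bits. All multiplicities have expectation polynomial in $n$ and $d$, so Jensen's inequality gives the bound $\tO(d)$.

Alternatively, use $\ln(1+m)\le\ln(1+s)+m/s$ and part~3 of Lemma~\ref{lem:scalar}. This gives $\tO((s^2+1/\gamma)/n)$ expected bits per coordinate, and the second bound in part~3 follows. \qed

\section{Optimization: Analysis of the Protocol}\label{sec:opt}

We first prove the reduction. The three parts of Theorem~\ref{thm:main} then follow in turn.

\subsection{Proof of Theorem~\ref{thm:reduction}}

The clients and the server take the same kind of step, so one lemma serves for both.

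\begin{lemma}\label{lem:step}
Let $\Br$ be the Bregman divergence of a differentiable convex function $\psi$, let $\phi$ be concave on a convex set $\mathcal K$, and let $w>0$. Suppose $v_t$ maximizes $\phi(v)-w\sum_{h=1}^{2T}h^{-2}\Br(v,v_{t-h})$ over $\mathcal K$. Define
\[
\Phi_t(u)=\sum_{h=1}^{2T}\frac1{h^2}\sum_{s=t-h+1}^t\Br(u,v_s),\qquad\Delta_t=\sum_{h=1}^{2T}\frac{\Br(v_t,v_{t-h})}{h^2}.
\]
Then $\phi(u)-\phi(v_t)\le w\big(\Phi_{t-1}(u)-\Phi_t(u)-\Delta_t\big)$ for all $u\in\mathcal K$.
\end{lemma}
\begin{proof}
First-order optimality and the three-point identity give
\begin{align*}
\phi(u)-\phi(v_t)&\le w\sum_h\frac{\ip{\nabla\psi(v_t)-\nabla\psi(v_{t-h})}{u-v_t}}{h^2}\\
&=w\sum_h\frac{\Br(u,v_{t-h})-\Br(u,v_t)-\Br(v_t,v_{t-h})}{h^2}.
\end{align*}
The first two terms of the last numerator sum to $\Phi_{t-1}(u)-\Phi_t(u)$.
\end{proof}

\subsubsection{The Clients}

Fix a client and drop the index $i$. Put
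\[
\widetilde\theta_t=2\theta_{t-1}-\theta_{t-2},\qquad\phi_t(y)=\ip y{\widetilde\theta_t}-f^*(y),\qquad V=\sum_{t=1}^T\Delta_t.
\]

\begin{lemma}\label{lem:client}
For any points $\theta_t\in\calC$ and any $u\in\calY$,
\[
\sum_{t=1}^T\big(\phi_t(u)-\phi_t(y_t)\big)\le AR-\frac{RV}2,\qquad\text{and}\qquad V\le2A\log_2\Big(2+\frac T{\kappa R}\Big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:breg}, $0\le\Phi_t(u)\le A$ and $0\le\Delta_t\le A$. The weights are nondecreasing, so summation by parts gives $\sum_tw_t(\Phi_{t-1}(u)-\Phi_t(u))\le Aw_{T+1}$. The weight update gives $\sum_tw_t\Delta_t=2A(w_{T+1}-R)$. Lemma~\ref{lem:step} therefore yields
\begin{equation}\label{eq:regret}
\sum_{t=1}^T\big(\phi_t(u)-\phi_t(y_t)\big)\le2AR-Aw_{T+1}=AR-\frac12\sum_{t=1}^Tw_t\Delta_t.
\end{equation}
Since $w_t\ge R$, this proves the first claim.

For the second, write $\phi_t(y)=\min_{\theta\in\calC}\{\ip y{\widetilde\theta_t-\theta}+f(\theta)\}$. We have $\|\widetilde\theta_t-\theta\|_2\le2$ and $\|y_t\|_2\le1$, so $\phi_t(0)-\phi_t(y_t)\ge-2$. Taking $u=0$ in~\eqref{eq:regret} gives
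\[
\frac{w_{T+1}}R\le2+\frac{2T}{AR}\le2+\frac T{\kappa R}.
\]
On the other hand, $\log_2(1+x)\ge x$ on $[0,1]$, so $\log_2(w_{T+1}/R)\ge V/(2A)$.
\end{proof}

By~\eqref{eq:breg}, the sequence $(y_t)_{t\le T}$ has energy at most $V$ in the $\ell_q$ norm. Lemma~\ref{lem:energy} with $S_I=I$ and $S'_I=I^-$ gives $\sum_I\|z_I\|_q^2\le43V$. With Lemma~\ref{lem:client}, this proves part~1 of Theorem~\ref{thm:reduction}.

\subsubsection{The Server}

Fix $\theta\in\calC$. Define a sequence on $\bbZ$ by $v_t=\theta_t-\theta$ for $t\le T$ and $v_t=0$ for $t>T$. Let $\calE=\calE(v)$ be its Euclidean energy, and let $\overline y_t=\frac1n\sum_iy_{i,t}$.

\begin{lemma}\label{lem:server}
$\displaystyle\sum_{t=1}^T\ip{\overline y_t}{\theta_t-\theta}\le\frac{2\Lambda}R\|\theta-\theta_0\|_2^2-\frac2R\,\calE+65R\sum_I|I|^2\|\xi_I\|_2^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:step} to the iterates $\theta_t$ with $\Br(x,x')=\frac12\|x-x'\|_2^2$, $\phi=-\ip{g_t}{\cdot}$ and $w=4/R$. Here $\Phi_0(\theta)=\frac\Lambda2\|\theta-\theta_0\|_2^2$. In the energy $\calE$, the pairs $s<t$ with $1\le t\le T$ contribute exactly $\sum_t\Delta_t$. The pairs with $s\le T<t$ contribute exactly $\Phi_T(\theta)$, and all other pairs contribute zero. Summing over $t$ thus gives
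\begin{equation}\label{eq:server}
\sum_{t=1}^T\ip{g_t}{v_t}\le\frac{2\Lambda}R\|\theta-\theta_0\|_2^2-\frac4R\,\calE.
\end{equation}

It remains to replace $g_t$ by $\overline y_t$. Let $\zeta_I=\widehat y_I-\overline y_I$. Then $\zeta_I=\xi_I+\zeta_{I^-}$, where $\zeta$ vanishes on intervals of nonpositive integers. Define
\[
E_h^2=\sum_{|I|=h}h^2\|\zeta_I\|_2^2,\qquad e_h^2=\sum_{|I|=h}h^2\|\xi_I\|_2^2,\qquad E_T=0.
\]
A block of length $2h$ equals $I^-$ for at most two blocks $I$. Hence $E_h\le e_h+E_{2h}/\sqrt2$. Taking $\ell_2$ norms over the dyadic lengths $h$ and using $(1-2^{-1/2})^{-2}<12$, we get
\begin{equation}\label{eq:zeta}
\sum_I|I|^2\|\zeta_I\|_2^2\le12\sum_I|I|^2\|\xi_I\|_2^2.
\end{equation}

The true average over a block is the mean of the averages over its halves. Therefore
\[
g_t-\overline y_t=\zeta_{\{t\}}+\sum_{I:\,|I|\ge2,\ t\in I^+}\Big(\zeta_I-\frac12\zeta_{I^{\rm L}}-\frac12\zeta_{I^{\rm R}}\Big).
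\]
Let $S_I=I$ if $|I|=1$ and $S_I=I^+$ otherwise, and let $S'_I=P(I)^+$. Collecting the coefficient of each $\zeta_I$ gives
\[
\sum_{t=1}^T\ip{g_t-\overline y_t}{v_t}=\sum_I|I|\,\ip{\zeta_I}{v_{S_I}-v_{S'_I}}.
\]
This includes the last blocks of each length and the blocks of length $T/2$, because $v$ vanishes after time $T$.

Both $S_I$ and $S'_I$ lie in $P(I)\cup P(I)^+$, and the sets $S_I$ of one length are disjoint, so Lemma~\ref{lem:energy} applies. Young's inequality then bounds the absolute value of the last display by
\[
\frac2{43R}\sum_I\|v_{S_I}-v_{S'_I}\|_2^2+\frac{43R}8\sum_I|I|^2\|\zeta_I\|_2^2\le\frac2R\,\calE+65R\sum_I|I|^2\|\xi_I\|_2^2,
\]
where we also used~\eqref{eq:zeta}. Combining this with~\eqref{eq:server} proves the lemma.
\end{proof}

\subsubsection{Combining the Two Bounds}

By~\eqref{eq:dual}, choose $u_i\in\calY$ with $f_i(\overline\theta)=\ip{u_i}{\overline\theta}-f_i^*(u_i)$. Let $\overline u$ and $\overline V$ be the averages of $u_i$ and $V_i$ over the clients. Since $f_i(\theta)\ge\ip{y_{i,t}}\theta-f_i^*(y_{i,t})$,
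\begin{align}
T\big(F(\overline\theta)-F(\theta)\big)&\le\frac1n\sum_{i,t}\big(\ip{u_i}{\theta_t}-f_i^*(u_i)-\ip{y_{i,t}}\theta+f_i^*(y_{i,t})\big)\notag\\
&=\frac1n\sum_{i,t}\big(\phi_{i,t}(u_i)-\phi_{i,t}(y_{i,t})\big)+\sum_t\ip{\overline y_t}{\theta_t-\theta}+\sum_t\ip{\overline u-\overline y_t}{\theta_t-\widetilde\theta_t}.\label{eq:split}
\end{align}
The first sum is at most $AR-R\overline V/2$ by Lemma~\ref{lem:client}. The second is bounded by Lemma~\ref{lem:server}.

For the third, note that $\theta_t-\widetilde\theta_t=(\theta_t-\theta_{t-1})-(\theta_{t-1}-\theta_{t-2})$. Write $\overline y_{T+1}=\overline u$. Summation by parts turns the third sum into
\begin{align*}
\sum_{t=1}^T\ip{\overline y_{t+1}-\overline y_t}{\theta_t-\theta_{t-1}}
&\le\frac1R\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_2^2+\frac R4\sum_{t=1}^T\|\overline y_{t+1}-\overline y_t\|_2^2\\
&\le\frac2R\,\calE+\frac R4\,(2\overline V+4).
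\end{align*}
The last step uses the lag-one terms of $\calE$ and of $V_i$, together with $\|\overline u-\overline y_T\|_2\le2$. When the three bounds are added in~\eqref{eq:split}, the terms in $\calE$ and $\overline V$ cancel. What remains is part~2 of Theorem~\ref{thm:reduction}. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Privacy}\label{sec:privacy}

We prove privacy for every $R\ge1/(\kappa T)$, which is needed in Appendix~\ref{app:pop}. Condition~\eqref{eq:budget} implies $T\le n$, so $\tau_I\in[1/n,1]$. Also $\|z_{i,I}\|_q\le2$. Hence Theorem~\ref{thm:mean} applies to every call.

Fix the honest set $\calH$, a client $i\in\calH$ with two possible losses $f_i,f_i'$, and the adversary's coins. In each round, give the adversary the union of the messages of $\calH$. Its real view can be simulated from these unions, so it suffices to compare their two distributions.

Fix a sequence of unions. It determines every point sent to an honest client. Client states are deterministic functions of these points and of the client's own loss. Thus all honest inputs to \textsf{MEAN} are determined, and they agree in the two executions except for the inputs $z_{i,I}$ and $z'_{i,I}$ of client $i$.

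Each call uses fresh randomness, so the probability of the sequence is a product over the calls. By part~1 of Theorem~\ref{thm:mean}, the log-ratio of its two probabilities is at most
\[
\frac{24\,k^{\frac32-\frac1q}}{n\sqrt\gamma}\sum_I\frac{\|z_{i,I}\|_q+\|z'_{i,I}\|_q}{\tau_I}.
\]
We have $\sum_I\tau_I^{-2}=T^2J$. Part~1 of Theorem~\ref{thm:reduction}, applied to both losses, bounds $\sum_I\|z_{i,I}\|_q^2$ and $\sum_I\|z'_{i,I}\|_q^2$ by $\calO(\kappa J^2)$. By Cauchy--Schwarz, the log-ratio is
\[
\calO\Big(\frac{\sqrt\kappa\,k^{\frac32-\frac1q}\,TJ^{3/2}}{n\sqrt\gamma}\Big).
\]
For a large enough absolute constant $c_0$, this is at most $\eps$ by~\eqref{eq:budget}. The bound holds for every sequence, which proves pure DP.

\subsection{Proof of Theorem~\ref{thm:main}: Communication}

There are fewer than $2T$ blocks. Calls made in the same round are distinguished by labeling each message with its block length. Part~3 of Theorem~\ref{thm:mean} gives $\tO(dT)$ expected bits per client. For $p\ge2$ it also gives $\tO(d/(\gamma n))\sum_I\tau_I^{-2}=\tO(dT^2/(\gamma n))$.

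\subsection{Proof of Theorem~\ref{thm:main}: Convergence}

We have $\sum_I|I|^2\tau_I^2=J$. Apply part~2 of Theorem~\ref{thm:mean} conditionally on the past, and then part~1 of Theorem~\ref{thm:reduction}. This gives
\[
\bbE\sum_I|I|^2\|\xi_I\|_2^2=\calO\Big(J\log^2(2d)+\mathbf 1\{k<d\}\,T^2k^{1-\frac2q}\,\kappa J^2\Big).
\]
If $k<d$, then $k\ge N$, and~\eqref{eq:budget} gives $T\le k^{1/q-1/2}$. The expectation is therefore $\tO(1)$ in all cases. For $p\ge2$ it is $\calO(J)$, by the sharper bound in Theorem~\ref{thm:mean}. Part~2 of Theorem~\ref{thm:reduction}, with $\theta$ a minimizer of $F$, now proves the convergence claim.

Finally, let $T$ be maximal. Then $2T$ violates~\eqref{eq:budget}, so
\[
\frac1T=\calO\Big(\frac{\sqrt\kappa\,k^{\frac32-\frac1q}\log^{3/2}(2n)}N\Big).
\]
Every point of $\calC$ has excess risk at most $L'D$. Hence the expected excess risk is $\tO(L'D\min\{1,k^{3/2-1/q}/N\})$, also when no $T$ is allowed. We compare this with $\alpha_p(N)$ in three cases.
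\begin{itemize}
\item If $p\ge2$, it is the term $j=d$. The explicit bound for $p=2$ follows from the last display.
\item If $p<2$ and $N<1$, the term $j=1$ suffices.
\item If $p<2$ and $N\ge1$, then $k\le2N$ and $k^{1/p-1/q}\le e$, so the term $j=k$ suffices.
\end{itemize}
This proves~\eqref{eq:rate} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Discussion}\label{sec:disc}

Noisy sums suffice for optimal convex learning under pure differential privacy, up to logarithmic factors. Strong composition, secret server state and an honest majority are all unnecessary.

Several limitations remain. The communication bounds use the histogram encoding. If every anonymous copy must be transmitted separately, then for $p\ge2$ a client sends $\calO(dT^3/(\gamma^{3/2}n))$ messages in expectation, and we do not claim that this is optimal. We prove optimal communication only for $p=2$ and for errors no smaller than about $LD/\sqrt n$. Clients must follow all broadcasts, keep state, and solve one proximal problem per round, which we assume is solved exactly. It is also open whether the logarithmic factors can be removed, and whether the reduction extends to domains with no useful Euclidean diameter bound.

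\appendix

\section{Lower Bounds}\label{app:lower}

These arguments are standard, and we include them for completeness. By scaling, let $\calC$ be the Euclidean unit ball and $L=1$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Bassily, Smith and Thakurta~\cite[Theorem~5.2]{bst} prove the following. On the unit ball of $\bbR^j$, with losses $-\ip\theta x$ for $x\in\{\pm1/\sqrt j\}^j$, every $\eps$-DP algorithm has excess average loss $\Omega(\min\{1,j/(n\eps)\})$ with probability at least $1/2$ on some dataset.

Embed this instance in the first $j$ coordinates, and multiply the losses by $j^{1/2-1/p}$. The gradients then have $\ell_p$ norm $1$. Projecting the output onto those coordinates does not change its loss. Maximizing over $j\in[d]$ proves the theorem. \qed

\subsection{Lower Bound in Theorem~\ref{thm:tradeoff}}

We use the losses $-\ip\theta{X_i}/\sqrt d$ and denote the output by $\widehat\theta$.

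\paragraph{Privacy.}
Let $W$ be uniform on $\{\pm1\}^d$. Let each $X_i$ independently equal $W$ with probability $a=\min\{1,d/(8n\eps)\}$, and $0$ otherwise. Group privacy, relative to the all-zero dataset, gives $I(W;\widehat\theta)\le\eps na$.

For each fixed $\theta\in\calC$, the variable $\ip\theta W$ is $1$-subgaussian. Hence $\bbE\ip{\widehat\theta}W\le\sqrt{2I(W;\widehat\theta)}\le\sqrt d/2$ by~\cite[Lemma~1]{xr}. The expected excess population risk is $a(1-\bbE\ip{\widehat\theta}W/\sqrt d)\ge a/2$.

\paragraph{Communication and sampling.}
We follow the Fisher information method of~\cite{bho}. Let $\mu$ be uniform on $[-a,a]^d$, with $a\le1/2$ to be chosen. Given $\mu$, let the $X_i\in\{\pm1\}^d$ be independent, with independent coordinates and mean $\mu$.

Let $\Pi$ consist of all uploads, with their senders and rounds, together with all public, server and shuffler coins. Given $\mu$ and $\Pi$, the $X_i$ remain independent, because the probability of a transcript factors over the clients. Each nonempty upload has at least one bit, and there are $n^{\calO(1)}$ rounds. Hence, for each fixed $\mu$,
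\[
\sum_iI(X_i;\Pi)\le I(X_1,\dots,X_n;\Pi)\le H:=\calO\big((nb+1)\log n\big).
\]

Let $S_i$ have coordinates $(X_{ij}-\mu_j)/(1-\mu_j^2)$, and let $S=\sum_iS_i$. Each $S_i$ is centered and subgaussian with variance proxy $16/9$. The Donsker--Varadhan inequality gives $\bbE_\mu\|\bbE_\mu[S_i\mid\Pi]\|_2^2\le4I(X_i;\Pi)$. Cross terms vanish by conditional independence. Also $\bbE_\mu\|S\|_2^2\le4nd/3$. Therefore
\[
\bbE_\mu\big\|\bbE_\mu[S\mid\Pi]\big\|_2^2\le\Gamma:=\min\{4H,\ 4nd/3\}.
\]
Integration by parts in $\mu_j$, together with $\partial_{\mu_j}\bbE_\mu\widehat\theta_j=\bbE_\mu[\widehat\theta_j(S)_j]$, gives
\[
\bbE\ip{\widehat\theta}\mu=\frac12\,\bbE\sum_j(a^2-\mu_j^2)\,\widehat\theta_j\,(S)_j\le\frac{a^2}2\sqrt\Gamma.
\]
The inequality uses that $\widehat\theta$ is a function of $\Pi$ and has norm at most $1$.

Since $\bbE\|\mu\|_2\ge a\sqrt d/2$, the expected excess population risk is at least $\frac a2-\frac{a^2}2\sqrt{\Gamma/d}$. Choosing $a=\frac12\min\{1,\sqrt{d/\Gamma}\}$ makes this at least $a/4$. This gives the other two terms of the lower bound. \qed

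\section{Population Risk: Upper Bound in Theorem~\ref{thm:tradeoff}}\label{app:pop}

We combine Algorithm~\ref{alg:main} with restarts and with the localization method of Feldman, Koren and Talwar~\cite{fkt}. All norms in this appendix are Euclidean.

\paragraph{Strongly convex objectives.}
Consider $\ell$-Lipschitz convex losses on a domain of diameter at most $D'$, and let $R\in[D'/T,D']$. After rescaling, Theorems~\ref{thm:reduction} and~\ref{thm:mean} show that one run satisfies
\[
\bbE F(\overline\theta)-F(\theta)\le\beta\ell\Big(\frac{\|\theta-\theta_0\|^2}R+R\Big),\qquad\beta=\frac{cJ}T,
\]
for an absolute constant $c\ge1$. Section~\ref{sec:privacy} proves privacy for this range of $R$.

Suppose $F$ is $\lambda$-strongly convex with minimizer $\theta^*$. Then we may take $D'=4\ell/\lambda$. If $\bbE\|\theta_0-\theta^*\|^2\le R^2$, the last display and strong convexity give $\bbE\|\overline\theta-\theta^*\|^2\le\beta D'R$.

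For $\beta\le1$, restart from the previous output with $R_j=D'\beta^{1-2^{-j}}$ for $j=0,1,\dots$, so that $R_{j+1}^2=\beta D'R_j$. After $\lceil\log_2J\rceil$ runs, the current point $x$ satisfies
\begin{equation}\label{eq:strong}
\bbE\|x-\theta^*\|^2\le(2\beta D')^2=(8\beta\ell/\lambda)^2.
\end{equation}
For $\beta>1$, every point of the domain satisfies~\eqref{eq:strong}.

\paragraph{Localization.}
Let $L=D=1$, and let $F_{\rm pop}$ be the population loss, with minimizer $x_0^*$. Choose $M=\lceil\log_2n\rceil$ disjoint groups of $n'=\lfloor n/M\rfloor$ clients. Set
\[
\beta'=48M\beta,\qquad\lambda_1=\beta'+1/\sqrt{n'},\qquad\lambda_m=2^{m-1}\lambda_1,
\]
and start from any $x_0\in\calC$.

In phase $m$, the members of group $m$ use the loss $f_i(\theta)+\frac{\lambda_m}2\|\theta-x_{m-1}\|^2$. All other clients take part with the zero loss, so the assumption on honest clients is unchanged. Let $x_m^*$ minimize the average loss over $\calC$. It lies within distance $2/\lambda_m$ of $x_{m-1}$, so we restrict the domain to that ball. There the losses are $3$-Lipschitz, and their average is $\lambda_m/(2M)$-strongly convex. By~\eqref{eq:strong}, the phase returns $x_m$ with $\bbE\|x_m-x_m^*\|^2\le(\beta'/\lambda_m)^2$.

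Replacing one loss in group $m$ moves $x_m^*$ by at most $2/(\lambda_mn')$. Group $m$ is independent of $x_{m-1}$ and $x_{m-1}^*$. Since uniform stability bounds the expected generalization gap~\cite{be},
\[
\bbE F_{\rm pop}(x_m^*)\le\bbE F_{\rm pop}(x_{m-1}^*)+\frac{\lambda_m}2\,\bbE\|x_{m-1}^*-x_{m-1}\|^2+\frac2{\lambda_mn'}.
\]
Summing over $m$ and using $\lambda_M\ge1/2$, we obtain
\[
\bbE F_{\rm pop}(x_M)-F_{\rm pop}(x_0^*)\le\frac{\lambda_1}2+\frac{2\beta'^2}{\lambda_1}+\frac4{\lambda_1n'}+\frac{\beta'}{\lambda_M}=\tO\Big(\frac1T+\frac1{\sqrt n}\Big).
\]

The procedure makes $\calO(\log^2n)$ runs of Algorithm~\ref{alg:main}. Divide $\eps$ and $b$ equally among them, and take the largest $T$ that satisfies both~\eqref{eq:budget} and the communication budget. Then $1/T=\tO(d/(n\eps)+\sqrt{d/(nb)})$. If no $T\ge2$ qualifies, the output $x_0$ already meets the claimed bound. Basic composition shows that the whole protocol is $\gamma$-robustly $\eps$-DP. \qed

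\end{document}
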